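# Rates and cost of estimation and detection in anisotropic Sobolev classes with an unknown order of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $D$ variables has anisotropic Sobolev smoothness $\sigma_1\le\sigma_2\le\dots$, with $\sigma^{-1}=\sum_j1/\sigma_j<\infty$, but it is not known which variable has which smoothness. The covariates are independent, with densities bounded away from zero and infinity. The densities carry a small random perturbation, independent of the function, whose Fourier coefficients are of order $|k|^{-\nu}$, $\nu>1$. In Gaussian white noise of level $\varepsilon$, the cost $Q$ of a procedure is the number of linear functionals that it evaluates. Let $\log\log D=o(\log\varepsilon^{-1})$, and let the unperturbed densities be no rougher than the perturbation. For $D^p\varepsilon^{-6}\le Q\le D^{p+1}\varepsilon^2$ we find the exact exponents of the best rates of detection and estimation. They are
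$$t_p=\frac4{4+\sigma^{-1}+(4\nu-1)\sum_{j>p}1/\sigma_j}\qquad\text{and}\qquad\min\Big\{t_p,\frac2{2+\sigma^{-1}}\Big\}.$$
Suppose that all $\sigma_j$ are finite and $D$ grows as a power of $1/\varepsilon$. Then the optimal estimation exponent is attained at polynomial cost, and the optimal detection exponent is not. Without the perturbation, no estimator of polynomial cost is uniformly consistent. The same exponents are attained in regression with a bounded function, by an algorithm that knows neither the smoothness nor the densities. The lower bounds on cost are proved for white noise only.

**AMS subject classifications:** Primary 62G08, 62G10; secondary 62C20, 68Q32.

**Keywords and phrases:** Anisotropic smoothness, infinitely many variables, signal detection, variable screening, statistical–computational trade-off, smoothed analysis.

## 1. Introduction

Let $\mu$ be a product probability measure on $[0,1]^D$, called the design. We observe an unknown function $f$ in the Gaussian white noise model
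$$X_\varepsilon(\phi)=(f,\phi)_\mu+\varepsilon W(\phi),\qquad\phi\in L_2(\mu),\tag{1.1}$$
where $W$ is a centred Gaussian process with covariance $(\phi,\psi)_\mu$. This is the usual idealization (cf. [19]) of the regression model
$$Y_i=f(x_i)+\xi_i,\qquad x_i\sim\mu,\quad\xi_i\sim\mathcal N(0,1),\quad i=1,\dots,n,\tag{1.2}$$
in which all $x_i$ and $\xi_i$ are independent. Throughout, $n=\varepsilon^{-2}$.

Ingster and Stepanova [10] showed that anisotropy can remove the curse of dimensionality, even for infinitely many variables. Let $\mu$ be uniform, and let $f$ have smoothness $\sigma_j$ in its $j$th variable, with $\sigma^{-1}=\sum_j1/\sigma_j<\infty$. Then, on the logarithmic scale, $f$ can be estimated at the rate $\varepsilon^{2/(2+\sigma^{-1})}$ and detected at the rate $\varepsilon^{4/(4+\sigma^{-1})}$. Similar classes are now used in the theory of neural networks [17].

This result assumes that the variables come sorted by importance. We ask what remains of it when they do not. The rates themselves survive. The difficulty is computational: the number of variables that matter grows as $\varepsilon\to0$, so trying all subsets of that size takes more than polynomial time.

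Related statistical questions are well understood for functions of a few variables among many. Minimax rates and conditions for variable selection are given in [5, 11, 21], without a constraint on computation. The fast methods of [3, 7, 14] assume that each relevant variable is visible on its own, through a derivative or a marginal effect. Hyperbolic crosses adapt to unknown anisotropy in a fixed dimension [1, 16].

The obstacle to a fast search is a pure interaction of high order. Its Boolean analogue, a parity, is hard for statistical queries [4]; see [12] for general product spaces. Kalai, Samorodnitsky and Teng [13] discovered that a small random perturbation of a product distribution makes Boolean interactions visible in low order; see also [6]. We take this idea from them. These works do not address minimax rates over smoothness classes. In that setting the interactions oscillate more and more rapidly, and a perturbation of the design reveals only a polynomially small part of their energy. The question is whether that part is large enough.

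We answer it in terms of exact exponents. For randomly perturbed product designs, Theorem 3.1 gives the best rates of estimation and detection at a cost between $D^p$ and $D^{p+1}$, apart from fixed powers of $\varepsilon$ at the two ends. The lower bounds hold for all adaptive procedures in model (1.1) and use no complexity assumption.

The two problems behave differently. Finding the variables is a detection problem, and detection has a faster rate than estimation. This margin pays for the lost energy, so a fixed $p$ suffices for optimal estimation. If $\sigma$ is known, it even suffices for Pinsker's bound (Theorem 3.4). In detection there is no margin, and when infinitely many variables are active no fixed $p$ suffices. Theorem 3.5 gives the corresponding algorithm for regression.

Section 2 states the problem, Section 3 the results, and Section 4 contains the proofs. Limits are taken as $\varepsilon\to0$. We always assume
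$$D=D_\varepsilon\to\infty,\qquad\log\log D=o(\log\varepsilon^{-1}).\tag{1.3}$$

## 2. Statement of the problem

### 2.1. Anisotropic Sobolev balls with an unknown order

Put $\varphi_0=1$ and, for $k>0$, $\varphi_k(x)=\sqrt2\cos2\pi kx$ and $\varphi_{-k}(x)=\sqrt2\sin2\pi kx$. For $l\in\mathbb Z^D$ let $\phi_l(x)=\prod_a\varphi_{l_a}(x_a)$ and $\theta_l=(f,\phi_l)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $[D]=\{1,\dots,D\}$.

Fix a non-decreasing sequence $\sigma_j\in(0,\infty]$ with $0<\sigma^{-1}=\sum_{j\ge1}1/\sigma_j<\infty$. Let $d\le\infty$ be the number of its finite terms. For a permutation $\varrho$ of $[D]$ define
$$\mathcal F^\varrho=\Big\{f:\ \sum_l\theta_l^2\sum_{j=1}^D(2\pi|l_{\varrho(j)}|)^{2\sigma_j}\le1\Big\},\qquad\mathcal F=\bigcup_\varrho\mathcal F^\varrho .$$
Here $\sigma_j=\infty$ means that $f$ does not depend on $x_{\varrho(j)}$. The set $\mathcal F^\varrho$ is the ball studied in [10], and $\mathcal F$ is our parameter set. For $d<\infty$ it consists of functions of $d$ unknown variables among $D$.

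### 2.2. Designs

The marginals of $\mu$ have densities $w_1,\dots,w_D$ such that, for a fixed $\omega\ge1$,
$$\omega^{-1}\le w_a\le\omega.\tag{2.1}$$
The design is *smoothed* if
$$w_a=w_a^0+\kappa\sum_{k\ne0}|k|^{-\nu}\zeta_{a,k}\varphi_k .\tag{2.2}$$
Here $\nu>1$ and $\kappa>0$ are fixed, the $w^0_a$ are arbitrary non-random densities, and the $\zeta_{a,k}$ are independent and uniform on $[-1,1]$. We require (2.1) for all values of $\zeta$. The constant $\kappa$ may be arbitrarily small.

A smoothed design is *regular* if, for all values of $\zeta$,
$$|(w_a,\varphi_k)|\le\omega|k|^{-\nu},\qquad a\in[D],\ k\ne0.\tag{2.3}$$
An example is $w_a^0\equiv1$ with small $\kappa$.

The function $f$ is fixed first, then $\zeta$ is drawn, and then the data. The probability $\mathbf P_f$ covers both draws. In model (1.1) the statistician knows $\mu$. In model (1.2) $\mu$ is unknown.

### 2.3. Estimation and detection under a budget

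A procedure with *budget* $Q$ in model (1.1) evaluates $X_\varepsilon$ at no more than $Q$ functions. Each function may depend on the earlier answers and on internal randomization. Nothing else is charged, so a lower bound on $Q$ is also a lower bound on running time.

A number $t>0$ is *attainable in estimation* if, for some estimators within the budget,
$$\sup_{f\in\mathcal F}\mathbf P_f\big(\|\hat f-f\|_2>\varepsilon^t\big)\to0 .$$
It is *out of reach* if this supremum tends to one for all such estimators.

In detection we test $f=0$ against $f\in\mathcal F$, $\|f\|_2\ge r$. The total error of a test $\psi$ is
$$\gamma_\varepsilon(\psi,r)=\mathbf P_0(\psi=1)+\sup_{f\in\mathcal F,\ \|f\|_2\ge r}\mathbf P_f(\psi=0).$$
Here $t$ is *attainable* if $\gamma_\varepsilon(\psi,\varepsilon^t)\to0$ for some tests within the budget. It is *out of reach* if $\liminf\gamma_\varepsilon(\psi,\varepsilon^t)\ge1$ for all of them.

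A problem has *exponent* $t^*$ if every $t<t^*$ is attainable and every $t>t^*$ is out of reach.

### 2.4. Some general results

Besides standard probability inequalities, we use three published facts.

**(F1)** For a Gaussian shift with white noise and an ellipsoid in Euclidean space, the linear minimax estimator under squared loss multiplies the coordinates along the principal axes by weights in $[0,1]$ ([18]; [20, Sec. 3.1]).

**(F2)** In model (1.2) let $|f|\le L$. Let $\hat f$ be the least squares estimator over a linear space $H$, truncated at $\pm L$. Then, for an absolute constant $C$ [9, Theorem 11.3],
$$\mathbf E\|\hat f-f\|_\mu^2\le C(1+L^2)\frac{(1+\log n)\dim H}n+8\inf_{g\in H}\|g-f\|^2_\mu .$$

**(F3)** A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ [15, Lemma 5.5].

## 3. Main results

### 3.1. Exponents under a budget

For an integer $p\ge1$ put
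$$\tau_p=\sum_{j>p}\frac1{\sigma_j},\qquad s_p=\sigma^{-1}+(4\nu-1)\tau_p,\qquad t_p=\frac4{4+s_p},\qquad t_*=\frac2{2+\sigma^{-1}}.$$

**Theorem 3.1.** *Consider model (1.1) with a smoothed design, and fix $p\ge1$.*

*(i) If $Q\ge D^p\varepsilon^{-6}$, then every $t<t_p$ is attainable in detection, and every $t<\min\{t_p,t_*\}$ is attainable in estimation. The procedures do not depend on $\sigma$.*

*(ii) If the design is regular and $Q\le D^{p+1}\varepsilon^2$, then every $t>t_p$ is out of reach in detection, and every $t>\min\{t_p,t_*\}$ is out of reach in estimation.*

*(iii) With no budget, the exponents are $4/(4+\sigma^{-1})$ in detection and $t_*$ in estimation.*

The perturbation cannot be dropped.

**Theorem 3.2.** *Consider model (1.1) with any non-random design satisfying (2.1), for instance the uniform one. Let $p<d$ and $Q=o(D^{p+1}\varepsilon^2)$. There is $c=c(\sigma,p,\omega)>0$ such that all procedures with budget $Q$ satisfy*
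$$\sup_{f\in\mathcal F}\mathbf P_f(\|\hat f-f\|_2>c)\to1,\qquad\liminf\gamma_\varepsilon(\psi,c)\ge1 .$$

Call a budget polynomial if $Q\le\varepsilon^{-C}$ for some $C$.

**Corollary 3.3.** *In model (1.1) let $d=\infty$ and $\varepsilon^{-c_1}\le D\le\varepsilon^{-c_2}$ for some $c_1,c_2>0$.*

*(a) For a smoothed design, some polynomial budget gives the optimal estimation exponent $t_*$.*

*(b) For a regular smoothed design and any polynomial budget, some $t<4/(4+\sigma^{-1})$ is out of reach in detection.*

*(c) For a non-random design satisfying (2.1), no estimator with a polynomial budget is uniformly consistent on $\mathcal F$.*

Indeed, $t_p\ge t_*$ if and only if
$$(4\nu-1)\tau_p\le\sigma^{-1},\tag{3.1}$$
and this holds for large $p$. On the other hand, $\tau_p>0$ for every $p$, and any polynomial budget is $o(D^{p+1}\varepsilon^2)$ for some $p$.

**Remark 3.1.** The formula for $s_p$ has a simple reading. At accuracy $1/T$, the $j$th variable carries about $m_j=T^{1/\sigma_j}$ frequencies. If a test uses this variable, its threshold grows by the factor $m_j^{1/2}$. If the test averages it out against the design, the signal energy shrinks by $m_j^{2\nu}$. A budget of about $D^p$ allows the $p$ roughest variables to be used.

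For example, take $\sigma_j=2^j$ and $\nu=2$. For $p=1,2,3$ the detection exponents are $8/17$, $16/27$ and $32/47$, and they increase to $4/5$. The estimation exponent reaches its optimal value $2/3$ at $p=3$.

**Remark 3.2.** The ranges in (i) and (ii) overlap when $D\ge\varepsilon^{-8}$. If $\log D/\log\varepsilon^{-1}\to\infty$, they determine both exponents for $Q=D^\beta$ and every non-integer $\beta>1$. We do not determine the exponents in the transition zones between consecutive ranges.

### 3.2. Pinsker's bound and regression

Let $E_\varepsilon^2(\varrho,\mu)$ be the minimax risk of linear estimators over $\mathcal F^\varrho$ in model (1.1), with loss $\|\cdot\|_\mu^2$ and no budget. This is Pinsker's bound for a statistician who is told the order of the variables.

**Theorem 3.4.** *Consider model (1.1) with a smoothed design and known $\sigma$. Suppose that (3.1) holds with strict inequality. There is an estimator with budget $D^p\varepsilon^{-6}$ such that, for every $\delta>0$,*
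$$\sup_\varrho\sup_{f\in\mathcal F^\varrho}\mathbf P_f\big(\|\hat f-f\|_\mu>(1+\delta)E_\varepsilon(\varrho,\mu)\big)\to0 .$$

In regression we count arithmetic operations, comparisons and evaluations of elementary functions.

**Theorem 3.5.** *Consider model (1.2) with a smoothed design, and replace $\mathcal F$ by $\mathcal F\cap\{|f|\le L\}$ for a fixed $L>0$. For each $p\ge1$ there is an algorithm that depends only on $p,\omega,L$ and uses at most $D^pn^4$ operations. It attains every $t<t_p$ in detection and every $t<\min\{t_p,t_*\}$ in estimation. Every $t>t_*$ is out of reach for all estimators, whatever their cost.*

Thus, under (3.1), the minimax rate $n^{-1/(2+\sigma^{-1})+o(1)}$ is attained in time polynomial in $D$ and $n$. No condition is imposed on the main effects of $f$ or on the size of its interactions. We do not claim that $D^p$ is the least possible cost in regression.

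## 4. Proofs of Theorems

We write $A\lessapprox B$ if $A\le n^{o(1)}B$, where the factor is non-random and uniform in $f$ and in the design. In Sections 4.1–4.3 we relabel the variables so that $\varrho$ is the identity. The procedures make no use of this labelling.

For $U\subset[D]$, let $M_U$ integrate out the variables in $U$ against their densities $w_a$, and write $M_a=M_{\{a\}}$. These are commuting orthogonal projections in $L_2(\mu)$. Define the hyperbolic cross
$$\mathcal H(V,N)=\Big\{l\in\mathbb Z^V:\ \prod_{a\in V}\max(1,|l_a|)\le N\Big\},$$
and let $\mathcal T(V,N)$ be the span of the corresponding functions $\phi_l$.

### 4.1. Auxiliary results

**Lemma 4.1.** *There is $J=J_n\le D$ with $J=o(\log n)$ for which the following statements hold.*

*(a) The function $g=\int f\,dx_{J+1}\cdots dx_D$ satisfies $\|f-g\|_2\le1/n$ and $\|f-g\|_\mu\le1/n$.*

*(b) For $T\ge1$, let $g_T$ be the part of the Fourier series of $g$ with $|l_j|\le T^{1/\sigma_j}$ for all $j$. Then $\|g-g_T\|_2\le1/T$.*

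*(c) If $|V|\le J+p$ and $1\le N\le n^2$, then $|\mathcal H(V,N)|\lessapprox N$.*

*Proof.* Let $f_j$ be the part of $f$ whose last non-zero frequency is $l_j$. It depends on $j$ variables and $\|f_j\|_2\le(2\pi)^{-\sigma_j}$. Hence $\|f_j\|_\mu\le\omega^{j/2}(2\pi)^{-\sigma_j}$. Let $J$ be the least integer with
$$\sum_{j>J}\omega^{j/2}(2\pi)^{-\sigma_j}\le1/n,$$
or $J=D$ if that is smaller. This gives (a). Monotonicity and summability imply $\sigma_j/j\to\infty$ [10, Lemma 4.1]. So the terms of this series decay faster than any exponential, and $J=o(\log n)$.

In (b), every omitted coefficient has weight at least $T^2$ in the definition of $\mathcal F^\varrho$. For (c), note that for each $\eta>0$
$$|\mathcal H(V,N)|\le N^{1+\eta}\Big(1+2\sum_{k\ge1}k^{-1-\eta}\Big)^{|V|}.\qquad\square$$

In particular $C^J\lessapprox1$ for every constant $C$. So $\|\cdot\|_2$ and $\|\cdot\|_\mu$ are equivalent up to $n^{o(1)}$ on functions of $J+p$ variables. Also, for $U\subset[J]$, the operator $M_U$ has norm $\lessapprox1$ with respect to $\|\cdot\|_2$.

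Put $\eta_{j,0}=1$ and $\eta_{j,k}=\kappa|k|^{-\nu}\zeta_{j,k}$ for $k\ne0$. The next lemma is a multilinear version of a negative moment inequality for log-concave vectors (cf. [8]). It matters that its constant is only exponential in the number of variables.

**Lemma 4.2.** *Let $R$ be a finite set, and let $(G_l)_{l\in\mathbb Z^R}$ be a bounded non-zero family in a Hilbert space. Put $y=\sum_lG_l\prod_{j\in R}\eta_{j,l_j}$. Then, for an absolute constant $C_0$,*
$$\mathbf E\|y\|^{-1/2}\le C_0^{|R|}\big(\mathbf E\|y\|^2\big)^{-1/4},\qquad\mathbf E\|y\|^2=\sum_l\|G_l\|^2\prod_{j\in R}\mathbf E\eta_{j,l_j}^2 .$$

*Proof.* The identity follows from orthogonality.

First let $y=y_0+\sum_{k\ne0}y_k\zeta_k$ be a scalar, absolutely convergent series in independent uniform variables, and put $m^2=\mathbf Ey^2$. The case of constant $y$ is trivial. Otherwise $y$ has a log-concave density that is symmetric about $y_0$. By (F3) and unimodality, its value at $x$ is at most
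$$\min\big\{(\operatorname{Var}y)^{-1/2},\ (2|x-y_0|)^{-1}\big\}.$$
Either $\operatorname{Var}y\ge m^2/4$ or $|y_0|\ge3m/4$. In both cases the density is at most $2/m$ on $[-m/4,m/4]$. Hence $\mathbf E|y|^{-1/2}\le C_0m^{-1/2}$.

Next let the $y_k$ be vectors with $\sum\|y_k\|<\infty$. Take an independent isonormal Gaussian process $\Gamma$, and put $c=\mathbf E|\mathcal N(0,1)|^{-1/2}$. Then $c\|y\|^{-1/2}=\mathbf E_\Gamma|\Gamma(y)|^{-1/2}$, and the scalar case gives
$$c\,\mathbf E\|y\|^{-1/2}\le C_0\,\mathbf E_\Gamma\Big(\Gamma(y_0)^2+\tfrac13\sum_{k\ne0}\Gamma(y_k)^2\Big)^{-1/4}\le C_0\,c\,\big(\mathbf E\|y\|^2\big)^{-1/4}.$$
The last step is Jensen's inequality: the bracket equals $\mathbf E\|y\|^2$ times a convex combination of squares of standard normal variables. This settles the case $|R|=1$.

In general, pick $j\in R$ and write $y=\sum_k\eta_{j,k}y^{(k)}$. Integrating over the variables $\zeta_{j,k}$ gives the bound $C_0\|y'\|^{-1/2}$, where $y'=\big((\mathbf E\eta_{j,k}^2)^{1/2}y^{(k)}\big)_{k\in\mathbb Z}$. The vector $y'$ has the same form as $y$ with $R\setminus\{j\}$ in place of $R$, and $\mathbf E\|y'\|^2=\mathbf E\|y\|^2$. Induction completes the proof. $\square$

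### 4.2. Screening

We treat both models together, putting $L=0$ in the constants for model (1.1).

**Splitting the data.** Let
$$K=\lceil8(p\log D+\log n)\rceil,\qquad\alpha=\frac1{K\log n},\qquad v=\frac{12(1+L^2)}{\alpha n}.$$
By (1.3), $v\lessapprox1/n$. We split the data into independent parts. There are $2K$ screening parts and one selection part, each holding the fraction $\alpha$ of the data. The main part holds the remaining fraction $1-o(1)$.

In regression we split the sample. In white noise, given fractions $\alpha_r$ with sum one, we generate independent copies $W_r$ of $W$ and put
$$X^{(r)}=X_\varepsilon+\varepsilon\Big(\alpha_r^{-1/2}W_r-\sum_s\alpha_s^{1/2}W_s\Big).$$
These are independent observations of the form (1.1), with noise levels $\varepsilon\alpha_r^{-1/2}$. One evaluation of $X_\varepsilon$ yields all of them at the same function.

For each screening part $r$ we form a statistic $Z_r(a,\phi)$, linear in $\phi$. Given the design, it satisfies
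$$\mathbf EZ_r(a,\phi)=((I-M_a)f,\phi)_\mu,\qquad\operatorname{Var}Z_r(a,\phi)\le v\|\phi\|_\mu^2.\tag{4.1}$$
In white noise take $Z_r(a,\phi)=X^{(r)}((I-M_a)\phi)$. In regression group the part into disjoint pairs $(i,i')$ and average $Y_i(\phi(x_i)-\phi(\tilde x_i))$. Here $\tilde x_i$ is $x_i$ with its $a$th coordinate taken from $x_{i'}$. Each term has the required mean and second moment at most $4(1+L^2)\|\phi\|_\mu^2$. For large $n$ there are at least $\alpha n/3$ pairs, so (4.1) holds.

**The procedure.** For $a\in V\subset[D]$ define
$$\Xi(a,V,N)=\operatorname*{median}_{1\le r\le K}\sum_{l\in\mathcal H(V,N)}Z_{2r-1}(a,\phi_l)Z_{2r}(a,\phi_l),\qquad\lambda(V,N)=v\,\omega^{|V|}|\mathcal H(V,N)|^{1/2}.$$

Start with $S=\emptyset$. Look for a set $B\subset[D]\setminus S$ with $|B|\le p$, an element $a\in B$, and a power of two $N\le n^2$, such that
$$\Xi(a,S\cup B,N)>8\lambda(S\cup B,N).$$
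If they exist, add $a$ to $S$ and repeat. Otherwise stop and output $S$. If the permitted cost is about to be exceeded, here or later, the procedure stops with an arbitrary answer.

**Proposition 4.3.** *Let the design be smoothed, $\delta>0$, and $T=\varepsilon^{-t_p}=n^{2/(4+s_p)}$. With probability tending to one, uniformly in $f$, the output satisfies*
$$S\subset[J],\qquad\|g-M_{[J]\setminus S}\,g\|_2\lessapprox n^\delta/T.\tag{4.2}$$
*On the same event the cost is $\lessapprox D^pn^2$ evaluations in model (1.1) and $\lessapprox D^pn^3$ operations in model (1.2). If $f=0$, then $S=\emptyset$ with probability tending to one.*

*Proof. Step 1: the tests.* Condition on the design. Let $\vartheta=\vartheta(a,V,N)$ be the vector with entries $((I-M_a)f,\phi_l)_\mu$, $l\in\mathcal H=\mathcal H(V,N)$. By (4.1), the covariance matrix of $(Z_r(a,\phi_l))_{l\in\mathcal H}$ has norm at most $v'=v\omega^{|V|}$. So each sum under the median has mean $|\vartheta|^2$ and variance at most $2v'|\vartheta|^2+v'^2|\mathcal H|$.

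By Chebyshev's inequality, with probability at least $3/4$ such a sum differs from its mean by at most $|\vartheta|^2/2+6\lambda$. By Hoeffding's inequality,
$$\big|\Xi-|\vartheta|^2\big|\le|\vartheta|^2/2+6\lambda\tag{4.3}$$
with probability at least $1-e^{-K/8}\ge1-D^{-p}/n$. There are $O(2^JD^p\log n)$ choices of $S\subset[J]$, $B$, $a$ and $N$. Hence (4.3) holds for all of them with probability tending to one. We work on this event.

If $\Xi>8\lambda$, then (4.3) gives $|\vartheta|^2>v'$. This cannot happen if $f=0$. Nor can it happen for $a>J$, since then $(I-M_a)g=0$ and Bessel's inequality gives
$$|\vartheta|^2\le\omega^{|V|}\|f-g\|_\mu^2\le\omega^{|V|}n^{-2}<v'.$$
By induction, $S\subset[J]$ in every round. There are at most $J+1$ rounds, each with at most $D^p$ pairs $(a,B)$. Lemma 4.1(c) now gives the bounds on cost.

When the procedure stops, (4.3) shows that every admissible $B,a,N$ satisfies
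$$|\vartheta(a,S\cup B,N)|^2\le28\lambda\lessapprox N^{1/2}/n.\tag{4.4}$$

*Step 2: an omitted variable leaves a trace.* Fix a non-random set $S\subset[J]$ and $a\in[J]\setminus S$. Split $[J]\setminus S$ into three sets:

- $U$ consists of the elements smaller than $a$;
- $B$ consists of the next $p$ elements, starting with $a$, or of all the remaining ones if there are fewer;
- $R$ consists of the rest.

Put
$$V=S\cup B,\qquad\Delta_{S,a}=(I-M_a)M_Ug,\qquad\tau=\sum_{j\in R}1/\sigma_j .$$
All elements of $R$ exceed $p$, so $\tau\le\tau_p$. The function $\Delta=\Delta_{S,a}$ depends only on $x_V$ and $x_R$.

Let $m_j=T^{1/\sigma_j}$, and let $N$ be the least power of two with $N\ge T^{\sigma^{-1}-\tau}$. Since $s_p\ge\sigma^{-1}$, we have $N\le n^2$ for large $n$. The cross $\mathcal H(V,N)$ contains the box $\{l:|l_j|\le m_j,\ j\in V\}$.

Let $y$ be the vector $\vartheta(a,V,N)$ computed with $g$ in place of $f$. Its entries are $(\Delta,\phi_l)_\mu$, and $|y-\vartheta|\lessapprox1/n$. Put $\psi_{j,0}=w_j^0$ and $\psi_{j,k}=\varphi_k$ for $k\ne0$. Then $w_j=\sum_k\eta_{j,k}\psi_{j,k}$ by (2.2). Therefore
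$$y=\sum_{l'\in\mathbb Z^R}G_{l'}\prod_{j\in R}\eta_{j,l'_j},\qquad G_{l'}=\Big(\int\Delta\,\phi_l\prod_{j\in V}w_j\prod_{j\in R}\psi_{j,l'_j}\;dx_V\,dx_R\Big)_{l\in\mathcal H(V,N)}.$$

Neither $\Delta$ nor the vectors $G_{l'}$ depend on the densities $w_j$, $j\in R$. Condition on all the other densities, and apply Lemma 4.2 and Markov's inequality. Outside an event of probability $C_0^Jn^{-\delta/2}$ we obtain
$$n^{2\delta}|y|^2\ge\sum_{l'}|G_{l'}|^2\prod_{j\in R}\mathbf E\eta_{j,l'_j}^2\ge C^{-J}\,T^{-2\nu\tau}\,|\mathcal A\Delta|^2.\tag{4.5}$$
In the last step we kept only the indices with $|l_j|\le m_j$ and $|l'_j|\le m_j$. Thus $\mathcal A$ is the tensor product of the maps
$$\mathcal A_jh=\big((h,\varphi_kw_j)\big)_{|k|\le m_j}\quad(j\in V),\qquad\mathcal A_jh=\big((h,\psi_{j,k})\big)_{|k|\le m_j}\quad(j\in R).$$

Each $\mathcal A_j$ has norm at most $C=C(\omega)$ on $L_2[0,1]$. Moreover, $\|h\|_2\le C|\mathcal A_jh|$ for trigonometric polynomials $h$ of degree at most $m_j$. For $j\in V$ this follows from
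$$\|h\|_2\,|\mathcal A_jh|\ge(h,hw_j)\ge\omega^{-1}\|h\|_2^2 .$$
For $j\in R$, the vector $\mathcal A_jh$ contains all Fourier coefficients $h_k$ of $h$ except $h_0$, and $h_0=(h,w_j^0)-\sum_{k\ne0}h_k(\varphi_k,w^0_j)$. Both bounds pass to the tensor product, with constant $C^J$.

The polynomial $(I-M_a)M_Ug_T$ has degree at most $m_j$ in each $x_j$. Its distance from $\Delta$ is $\lessapprox1/T$, by Lemma 4.1(b). Hence $\|\Delta\|_2\lessapprox|\mathcal A\Delta|+1/T$. Together with (4.5) this gives
$$\|\Delta_{S,a}\|_2\lessapprox T^{-1}+n^\delta\,T^{\nu\tau}\big(|\vartheta(a,V,N)|+1/n\big).\tag{4.6}$$
Since $J2^JC_0^Jn^{-\delta/2}\to0$, inequality (4.6) holds for all pairs $(S,a)$ at once with probability tending to one.

*Step 3: conclusion.* Apply (4.6) to the output $S$ and use (4.4). We have
$$2\nu\tau+\tfrac12(\sigma^{-1}-\tau)\le\tfrac12s_p,\qquad T^{2+s_p/2}=n .$$
Therefore, for every $a\in[J]\setminus S$,
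$$\|\Delta_{S,a}\|_2^2\lessapprox T^{-2}+n^{2\delta-1}T^{s_p/2}\le2n^{2\delta}T^{-2}.$$
The sum $\sum_a\Delta_{S,a}$ telescopes to $g-M_{[J]\setminus S}\,g$. This proves (4.2). $\square$

If $T'\ge1$ and $N\ge T'^{\,\sigma^{-1}}$, the function $M_{[J]\setminus S}\,g_{T'}$ lies in $\mathcal T(S,N)$. So, on the event (4.2),
$$\operatorname{dist}\big(f,\mathcal T(S,N)\big)\lessapprox n^\delta/T+1/T'\tag{4.7}$$
in both $\|\cdot\|_2$ and $\|\cdot\|_\mu$.

### 4.3. Upper bounds

**Detection in Theorems 3.1(i) and 3.5.** Let $\bar X$ be $X_\varepsilon(1)$ in white noise and the mean response in regression. Reject if $S\ne\emptyset$ or $|\bar X|>\varepsilon\log n$. The type I error tends to zero by Proposition 4.3 and Chebyshev's inequality.

Now let $f\in\mathcal F$. With probability tending to one, (4.2) holds and $|\bar X-(f,1)_\mu|\le\varepsilon\log n$. If the test accepts on this event, then $S=\emptyset$ and $|M_{[J]}g|\lessapprox\varepsilon\le1/T$. Hence $\|f\|_2\lessapprox n^\delta\varepsilon^{t_p}$. For $t<t_p$ and small $\delta$ this contradicts $\|f\|_2\ge\varepsilon^t$. $\square$

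**A selection rule.** Given candidates independent of the selection part, we choose the one that minimizes a criterion $\operatorname{cr}(h)$. In white noise $\operatorname{cr}(h)=\|h\|_\mu^2-2X^{\rm sel}(h)$, where $X^{\rm sel}$ is the selection part. In regression the candidates are bounded by $L$, and $\operatorname{cr}(h)$ is the mean squared residual on the selection part.

In both models $\operatorname{cr}(h)-\operatorname{cr}(f)$ has mean $\|h-f\|_\mu^2$ and variance at most $v\|h-f\|_\mu^2$. With probability tending to one, its deviation from the mean is at most $v^{1/2}\log n\,\|h-f\|_\mu$ for all candidates. For $O(\log n)$ candidates this follows from Chebyshev's inequality. In white noise the Gaussian tail bound allows $J^J$ candidates. On this event the selected $\hat f$ satisfies
$$\|\hat f-f\|_\mu\le\min_h\|h-f\|_\mu+v^{1/2}\log n.\tag{4.8}$$

**Estimation in Theorems 3.1(i) and 3.5.** For each power of two $N\le n$, compute an estimator $\hat f_N$ from the main part. In white noise it is the $L_2(\mu)$-projection estimator on $\mathcal T(S,N)$. In regression it is the truncated least squares estimator on that space. Select among these as above. The extra cost is $\lessapprox n$ evaluations, or $\lessapprox n^3$ operations.

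Take $T'=\varepsilon^{-t_*}$ and the least power of two $N\ge T'^{\,\sigma^{-1}}$. Then $N/n\le2T'^{-2}$. Condition on the design and the screening parts. On the event (4.2), by (4.7), Lemma 4.1(c) and, in regression, (F2),
$$\mathbf E\|\hat f_N-f\|_\mu^2\lessapprox n^{2\delta}T^{-2}+T'^{-2}.$$
Markov's inequality and (4.8) give
$$\|\hat f-f\|_\mu\lessapprox n^{2\delta}\big(\varepsilon^{t_p}+\varepsilon^{t_*}\big)$$
with probability tending to one. Since $\hat f$ and $g$ depend only on $x_1,\dots,x_J$, the same bound holds for $\|\hat f-f\|_2$. As $\delta$ is arbitrary, the claim follows. $\square$

The attainability statements in Theorem 3.1(iii) follow by taking $p$ large.

**Proof of Theorem 3.4.** Run the screening, and evaluate $X_\varepsilon$ on a basis of $H=\mathcal T(S,n^2)$. This takes $\lessapprox n^2$ further evaluations. For each injection $r:S\to[J]$ consider the ellipsoid
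$$\mathcal E_r=\Big\{h\in H:\ \sum_l(h,\phi_l)^2\sum_{a\in S}(2\pi|l_a|)^{2\sigma_{r(a)}}\le1\Big\}.$$
Let $\hat f_r$ be its linear minimax estimator for the loss $\|\cdot\|^2_\mu$, applied to the main part. Select among these candidates, of which there are at most $J^J$. No further evaluations are needed, because all candidates lie in $H$.

On the event (4.2), one of the injections lists the true ranks. For this $r$ we have $\mathcal E_r=H\cap\mathcal F^\varrho$, so the linear minimax risk over $\mathcal E_r$ is at most $(1+o(1))E_\varepsilon^2(\varrho,\mu)$. The Fourier projection $f^*$ of $f$ on $H$ lies in $\mathcal E_r$. By (4.7) with $T'=T$ and Lemma 4.1(a), $\|f-f^*\|_\mu\lessapprox n^\delta/T$.

By (F1) the estimator is a contraction in $L_2(\mu)$. So replacing $f$ by $f^*$ changes its error by at most $2\|f-f^*\|_\mu$. Also, the error is a Lipschitz function of the standardized noise, with constant $(1+o(1))\varepsilon$. Gaussian concentration and (4.8) now give, with probability tending to one,
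$$\|\hat f-f\|_\mu\le(1+o(1))E_\varepsilon(\varrho,\mu)+n^{\delta+o(1)}\varepsilon^{t_p}.$$
Lemma 4.4 below shows that $E_\varepsilon(\varrho,\mu)\ge\varepsilon^{t_*+o(1)}$ uniformly. By assumption $t_p>t_*$, so the last term is negligible when $\delta$ is small. $\square$

### 4.4. Lower bounds

We condition on the design and on the internal randomization of the procedure. All bounds are uniform in both. Except in the proof of Theorem 3.2, the priors do not depend on the design, so the bounds can be averaged over $\zeta$.

Fix a finite integer $h\le d$, and let $T\to\infty$. Put
$$m_j=\lceil T^{1/\sigma_j}\rceil,\qquad\Lambda=\prod_{j\le h}\{m_j,\dots,2m_j-1\},\qquad c_0=\Big(\sum_{j\le h}(8\pi)^{2\sigma_j}\Big)^{-1/2}.$$
For an injection $u:[h]\to[D]$ and signs $e\in\{\pm1\}^\Lambda$ define
$$f_{u,e}(x)=\frac{c_0}{T|\Lambda|^{1/2}}\sum_{l\in\Lambda}e_l\prod_{j\le h}\varphi_{l_j}(x_{u(j)}).\tag{4.9}$$
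Then $\|f_{u,e}\|_2=c_0/T$, and $f_{u,e}\in\mathcal F^\varrho$ whenever $\varrho$ extends $u$. The signs are taken uniformly at random.

**Lemma 4.4.** *Let $t>t_*$. In either model, and for either norm $\|\cdot\|_2$ or $\|\cdot\|_\mu$, every estimator has $\sup_{f\in\mathcal F^\varrho}\mathbf P_f(\|\hat f-f\|>\varepsilon^t)\to1$. This remains true under the constraint $|f|\le L$.*

*Proof.* Choose $h$ and $t'<t$ with $t'(2+\sum_{j\le h}1/\sigma_j)>2$. Put $T=\varepsilon^{-t'}$, and let $u$ be the restriction of $\varrho$ to $[h]$. In both models the Kullback–Leibler divergence between the laws under $f_{u,e}$ and under $0$ is
$$n\|f_{u,e}\|_\mu^2/2=O(nT^{-2})=o(|\Lambda|).$$
For small $\varepsilon$, two functions (4.9) that lie in one ball of radius $\varepsilon^t$ differ in at most $|\Lambda|/4$ signs. By Hoeffding's inequality, such a ball has prior mass at most $e^{-|\Lambda|/8}$. Fano's inequality bounds the probability of success by $8(o(|\Lambda|)+\log2)/|\Lambda|$, which tends to zero.

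Finally, Hoeffding's inequality on a grid of mesh polynomial in $1/T$ gives $\|f_{u,e}\|_\infty=O(T^{-1}\sqrt{\log T})$ with prior probability tending to one. So the constraint $|f|\le L$ changes nothing. $\square$

This proves all the assertions that concern $t>t_*$.

We turn to the budget. By Gram–Schmidt orthogonalization, we may assume that a procedure evaluates $X_\varepsilon$ at exactly $Q$ functions $\chi_1,\dots,\chi_Q$ that are orthonormal in $L_2(\mu)$. Given the past, the $i$th answer has law $\mathcal N((f,\chi_i)_\mu,\varepsilon^2)$. Let $P_f$ be the law of the sequence of answers.

We use the Hoeffding decomposition $L_2(\mu)=\bigoplus_{A\subset[D]}\mathcal L_A$, where $\mathcal L_A$ is the range of $M_{[D]\setminus A}\prod_{a\in A}(I-M_a)$. Let $f'$ denote the sum of the components of $f$ with $|A|\le p$.

The next lemma says that a procedure with a small budget sees only $f'$. Its use of the divergence for adaptive measurements follows [2].

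**Lemma 4.5.** *Let $f_{u,e}$ be any functions that depend only on the variables $x_{u(j)}$, $j\le h$, and satisfy $\|f_{u,e}\|_\mu\le\rho$. Let $\bar P_u$ and $\bar P_u'$ be the averages over $e$ of $P_{f_{u,e}}$ and $P_{f'_{u,e}}$. Suppose that $\|\bar P'_u-P_0\|_{\rm TV}\le\beta$ for all $u$. Then, for uniformly random $u$ and any $\eta>0$,*
$$\mathbf E_u\|\bar P_u-P_0\|_{\rm TV}\le2\beta+\rho\sqrt{n\eta}+\frac Q\eta\Big(\frac hD\Big)^{p+1}.\tag{4.10}$$

*Proof.* Let $\Pi_u$ be the orthogonal projection on the sum of the spaces $\mathcal L_A$ with $|A|>p$ and $A$ contained in the range of $u$. Let $\Omega_u$ be the event $\sum_i\|\Pi_u\chi_i\|_\mu^2>\eta$.

Fix $f=f_{u,e}$, so that $f-f'=\Pi_uf$. Stop the procedure just before the evaluation at which the running sum would exceed $\eta$. By the chain rule, the divergence between the laws of the stopped answers under $f'$ and under $f$ is
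$$\frac n2\,\mathbf E_{f'}\sum_i(\Pi_uf,\chi_i)_\mu^2\le\frac{n\rho^2\eta}2,$$
where the sum runs over the evaluations actually made. Outside $\Omega_u$ no stopping occurs. Pinsker's inequality therefore gives
$$\|P_f-P_{f'}\|_{\rm TV}\le P_{f'}(\Omega_u)+\rho\sqrt{n\eta}.$$
Average over $e$, and use $\bar P'_u(\Omega_u)\le P_0(\Omega_u)+\beta$. This yields
$$\|\bar P_u-P_0\|_{\rm TV}\le P_0(\Omega_u)+2\beta+\rho\sqrt{n\eta}.$$

Under $P_0$ the functions $\chi_i$ are independent of $u$. A given set $A$ lies in the range of $u$ with probability at most $(h/D)^{|A|}$. Hence $\mathbf E_u\|\Pi_u\chi_i\|_\mu^2\le(h/D)^{p+1}$, and Markov's inequality finishes the proof. $\square$

Suppose now that the left side of (4.10) tends to zero. Suppose also that $f_{u,e}\in\mathcal F$, that $\|f_{u,e}\|_2\ge r$, and that functions whose $u$ have different ranges are more than $2r$ apart. Then
$$\liminf\gamma_\varepsilon(\psi,r)\ge1,\qquad\sup_{f\in\mathcal F}\mathbf P_f(\|\hat f-f\|_2>r)\to1.\tag{4.11}$$
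The first relation is immediate. For the second, an estimator with error at most $r$ identifies the range of $u$. Under $P_0$, any guess of this range is correct with probability at most $1/\binom Dh$.

**Proof of Theorem 3.1(ii).** Let $t>t_p$. Choose $h$ and $t'<t$ such that $t'>4/(4+s)$, where
$$s=\sum_{j\le h}\frac1{\sigma_j}+(4\nu-1)\sum_{p<j\le h}\frac1{\sigma_j}.$$
Use the functions (4.9) with $T=\varepsilon^{-t'}$. Those with different ranges of $u$ are orthogonal in $L_2([0,1]^D)$. So the conditions on $r=\varepsilon^t$ hold for small $\varepsilon$.

Fix $u$. Then $(f'_{u,e},f'_{u,\tilde e})_\mu=e^\top G\tilde e$, where
$$G=\frac{c_0^2}{T^2|\Lambda|}\sum_{A\subset[h],\,|A|\le p}\ \bigotimes_{j\le h}G_j^A .$$
For $j\in A$, the matrix $G_j^A$ is the covariance matrix of $(\varphi_k)_{m_j\le k<2m_j}$ under the density $w_{u(j)}$. Its Hilbert–Schmidt norm is at most $\omega m_j^{1/2}$. For $j\notin A$ we have $G_j^A=bb^\top$ with $b=((w_{u(j)},\varphi_k))_{m_j\le k<2m_j}$. By (2.3) its norm is at most $\omega^2m_j^{1-2\nu}$.

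Since $|\Lambda|=\prod_jm_j$, $m_j\ge T^{1/\sigma_j}$ and $\sigma$ is non-decreasing,
$$n\|G\|_{\rm HS}\le Cn\,T^{-2}\max_{|A|\le p}\prod_{j\in A}m_j^{-1/2}\prod_{j\notin A}m_j^{-2\nu}\le Cn\,T^{-2-s/2}\to0 .$$

Consider the complete observation (1.1), and the likelihood ratio of the mixture over $e$ of the signals $f'_{u,e}$. Its second moment under $f=0$ is
$$\mathbf E\exp(n\,e^\top G\tilde e)\le\det(I-n^2G^2)^{-1/2}\to1,\tag{4.12}$$
where $\tilde e$ is an independent copy of $e$. The inequality follows by replacing first $e$ and then $\tilde e$ with standard normal vectors, using $\cosh x\le\exp(x^2/2)$. Hence Lemma 4.5 applies with some $\beta\to0$.

Take $\rho=\omega^{h/2}c_0/T$ and $\eta=1/(n\rho)$. Since $Q\le D^{p+1}/n$, the right side of (4.10) is at most
$$2\beta+\rho^{1/2}+h^{p+1}\rho\to0 .$$
So (4.11) holds with $r=\varepsilon^t$. Together with Lemma 4.4, this proves (ii). $\square$

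**Proof of Theorem 3.1(iii).** Only the lower bound for detection remains. Let $t>4/(4+\sigma^{-1})$. Choose $h$ and $t'<t$ with $t'(4+\sum_{j\le h}1/\sigma_j)>4$. Use (4.9) with $T=\varepsilon^{-t'}$ and a fixed $u$.

Define $G$ by $(f_{u,e},f_{u,\tilde e})_\mu=e^\top G\tilde e$. By (2.1),
$$n\|G\|_{\rm HS}\le\omega^hc_0^2\,nT^{-2}|\Lambda|^{-1/2}\to0 .$$
By (4.12), the mixture over $e$ cannot be distinguished from $f=0$, even with the complete observation. $\square$

**Proof of Theorem 3.2.** Take $h=p+1$ and
$$f_u(x)=c'\prod_{j\le h}\big(\varphi_1(x_{u(j)})-(\varphi_1,w_{u(j)})\big),\qquad c'=\Big(3^h\sum_{j\le h}(2\pi)^{2\sigma_j}\Big)^{-1/2}.$$
Since $|(\varphi_1,w_a)|\le\sqrt2$, we have $c'\le\|f_u\|_2\le3^{h/2}c'$ and $f_u\in\mathcal F$. Functions with different ranges of $u$ are at least $c'$ apart, as is seen from the Fourier coefficient of $\prod_j\varphi_1(x_{u(j)})$.

Each $f_u$ lies in a single space $\mathcal L_A$ with $|A|=p+1$. Thus $f_u'=0$, and Lemma 4.5 applies with $\beta=0$ and a bounded $\rho$. Put $q=Qn/D^{p+1}$, which tends to zero, and take $\eta=q^{1/2}/n$. The right side of (4.10) is then $O(q^{1/4})$. So (4.11) holds with $r=c=c'/3$. $\square$
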